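# Bang–bang trajectories with multiple switching times: existence and non-existence of fields of extremals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bang-bang extremals of a Mayer problem with finitely many switching times of arbitrary multiplicity. The strict bang-bang Legendre condition is assumed for every order in which simultaneous switches can be resolved. A positive second variation then always yields a $C^1$ solution of the Hamilton–Jacobi inequality, hence strong local optimality. It guarantees a field of extremals, that is, a $C^1$ solution of the equation, when at most one pair of simultaneous switches has a nonzero Poisson bracket. For every other choice of the brackets we construct a minimizer with positive second variation that lies in no field. With two double switches this happens for an open set of two-input systems on $\mathbb R^4$. Under non-degeneracy assumptions we also compute the degree of the projected maximized flow and prove a Morse index theorem in which the index becomes a homotopy type. Every finite complex occurs.

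## 1 Introduction

The subject of this paper is the Mayer problem

$$
\begin{gathered}
\text{minimize } c_0(\xi(0))+c_f(\xi(T))\quad\text{subject to}\quad \dot\xi=f_0(\xi)+\sum_{s=1}^m u_sf_s(\xi),\\
\xi(0)\in N_0,\qquad \xi(T)\in N_f,\qquad u\in L^\infty([0,T],[-1,1]^m).
\end{gathered}\tag{1.1}
$$

The time $T$ is fixed, the state lies in an $n$-dimensional manifold $M$, and all the data are smooth. A switching time of a bang-bang control is *simple* if one component jumps there and *multiple* otherwise. Strong local optimality refers to all uniformly close trajectories, whatever their controls.

The classical way to prove strong optimality is to deduce from a positive second variation that the trajectory lies in a field of extremals. Agrachev, Stefani and Zezza [3] did this for simple switches, using the second variation obtained by moving the switching times. See also [9, 13], and [2] for a recent construction along piecewise regular extremals. Sarychev [17] proved $L^1$-local optimality in the minimum time problem with multiple switches, provided the covector annihilates the brackets of the switching fields.

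Poggiolini and Spadini [15] removed this proviso for one double switch; see [14, 16] for the minimum time problem. The core of [15] is a degree argument showing that the projected maximized flow is invertible. Its authors expect their method to extend to several double switches.

With one double switch, the second variation consists of two quadratic forms glued along a hyperplane, so it is convex as soon as it is positive. With more simultaneous switches each form is used only on a cone, and positivity no longer implies convexity. We determine which parts of the classical theory survive, under the regularity assumptions of Section 2.1.

- Positivity always gives a $C^1$ solution of the Hamilton–Jacobi *inequality*, and so strong local optimality (Theorem 2.1).
- If all the forms are positive definite, the flow is invertible, whatever the multiplicities. Under this stronger hypothesis the expectation of [15] is correct (Theorem 2.2(a)).
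- Positivity alone guarantees a field only when at most one pair of simultaneous switches has a nonzero bracket. Otherwise there are minimizers that lie in no field at all (Theorem 2.2(b)). For two double switches this persists under perturbation of the system (Theorem 2.3).
- Jacobi's criterion and the Morse index theorem survive, with conjugate rays in place of conjugate points. The index becomes a homotopy type, which can be that of any finite complex, and the degree of the projected flow can be any integer (Theorem 2.4).

Several ideas are borrowed. The penalization lemma is that of Hestenes [8]. The smoothing of subsolutions and the two-sided estimate for $C^1$ solutions come from weak KAM theory [5, 6]. Replacing an index by the topology of a homogeneous generating function goes back to Givental [7], and encoding a graph by a quadratic form on the orthant to Motzkin and Straus [12]. For index theorems with a quadratic second variation see [1].

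Section 2 contains the assumptions and the statements. Sections 3 and 4 treat the maximized flow and the second variation. Section 5 proves invertibility in the convex case, Section 6 constructs the minimizers without a field, and Section 7 computes the degree. The Appendix collects three lemmas on homogeneous functions.

## 2 The results

### 2.1 Notation and regularity

Let $\pi\colon T^*M\to M$ be the projection and put
$$F_s(\ell)=\langle\ell,f_s(\pi\ell)\rangle,\qquad h_u=F_0+\sum_s u_sF_s,\qquad H=\max_{u\in[-1,1]^m}h_u .$$
We write $\vec F$ for the Hamiltonian vector field of $F$, and $\{F,G\}=\vec F\cdot G$. An *extremal* is a solution of $\dot\lambda=\vec h_{u(t)}(\lambda)$ with $h_{u(t)}(\lambda)=H(\lambda)$ almost everywhere.

Fix an admissible trajectory $\hat\xi$ from $\hat x_0$ to $\hat x_f$, whose bang-bang control $\hat u$ has finitely many switching times. Let $\hat\lambda$ be an extremal lift such that, for some $p_0\in\{0,1\}$,
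$$\hat\lambda(0)|_{T_{\hat x_0}N_0}=p_0\,dc_0,\qquad \hat\lambda(T)|_{T_{\hat x_f}N_f}=-p_0\,dc_f .$$

A *switch* is a jump of one component of $\hat u$. We number the switches $e=1,\dots,N$ chronologically. The switch $e$ occurs at time $t_e\in(0,T)$, in the component $s(e)$, with jump $\Delta_e=\pm2$. Put $\Phi_e=\Delta_eF_{s(e)}$.

Let $\tau_1<\dots<\tau_r$ be the distinct switching times, let $I_j=\{e:t_e=\tau_j\}$, and let $K_j$ be the Hamiltonian $h_{\hat u}$ just before $\tau_j$. For $a,e\in I_j$ define
$$b_{ae}=\{\Phi_a,\Phi_e\}(\hat\lambda(\tau_j)),\qquad \sigma_e=\Big\{K_j+\tfrac12\sum_{a\in I_j}\Phi_a,\ \Phi_e\Big\}(\hat\lambda(\tau_j)),$$
and set $b_{ae}=0$ if $t_a\ne t_e$. The *bracket matrix* of $\hat\lambda$ is the block diagonal skew-symmetric matrix with one block $(b_{ae})_{a,e\in I_j}$ for each multiple switching time.

**Assumption 1.** $\hat u_s(t)F_s(\hat\lambda(t))>0$ whenever $t\in[0,T]$ is not a switching time of $\hat u_s$.

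**Assumption 2.** $\sigma_e>\frac12\sum_a|b_{ae}|$ for every switch $e$.

Assumption 2 says that $\Phi_e$ crosses zero transversally, whichever of the simultaneous switches have already occurred. For simple and double switches it is exactly the strong bang-bang Legendre condition of [15]. We call $\hat\lambda$ *regular* if both assumptions hold.

### 2.2 The finite dimensional sub-problem

For small $\varepsilon\in\mathbb R^N$, let $u^\varepsilon$ be obtained from $\hat u$ by moving each switch $e$ to $t_e+\varepsilon_e$. Let $X_t(x,\varepsilon)$ be the corresponding trajectory from $x$. Choose smooth functions $\alpha,\beta$ with
$$\alpha|_{N_0}=p_0c_0,\quad d\alpha(\hat x_0)=\hat\lambda(0),\qquad \beta|_{N_f}=p_0c_f,\quad d\beta(\hat x_f)=-\hat\lambda(T).$$
The sub-problem is to minimize
$$J(x,\varepsilon)=\alpha(x)+\beta(X_T(x,\varepsilon))\qquad\text{subject to } x\in N_0,\ X_T(x,\varepsilon)\in N_f .$$

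A *chamber* is a connected component of the set where $\varepsilon_a\neq\varepsilon_e$ for all distinct simultaneous switches $a,e$. We shall see that $X_T$ and $J$ are $C^1$, that $dJ(\hat x_0,0)=0$, and that the second order term of $J$ is
$$Q(\delta x,\varepsilon)=\text{a quadratic form}+\Omega(\varepsilon),\qquad \Omega(\varepsilon)=\tfrac14\sum_{a<e}b_{ae}(\varepsilon_e-\varepsilon_a)|\varepsilon_e-\varepsilon_a| .\tag{2.1}$$
On a chamber $c$, the function $Q$ agrees with a quadratic form $Q_c$.

The *second variation* is the restriction of $Q$ to
$$\mathcal N=\{(\delta x,\varepsilon):\ \delta x\in T_{\hat x_0}N_0,\ dX_T(\delta x,\varepsilon)\in T_{\hat x_f}N_f\}.$$
It does not depend on the choice of $\alpha$ and $\beta$. A homogeneous function is called *positive* if it is positive away from the origin.

**Theorem 2.1.** *Let $\hat\lambda$ be regular and let $Q$ be positive on $\mathcal N$. For suitable $\alpha,\beta$ there is a $C^1$ function $S(t,x)$, defined near the graph of $\hat\xi$, such that:*

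1. *$d_xS(t,\hat\xi(t))=\hat\lambda(t)$;*
2. *$\partial_tS+H(d_xS)\le0$, with equality exactly on the graph of $\hat\xi$;*
3. *$\alpha-S(0,\cdot)$ and $\beta+S(T,\cdot)$ attain their minima at $\hat x_0$ and $\hat x_f$.*

*Hence $\hat\xi$ is a strict strong local minimizer. If $p_0=0$, it is isolated among admissible trajectories.*

### 2.3 Fields of extremals

We say that $\hat\lambda$ *lies in a field* if there is a $C^1$ function $S$, defined near the graph of $\hat\xi$ in $[0,T]\times M$, such that
$$\partial_tS+H(d_xS)=0,\qquad d_xS(t,\hat\xi(t))=\hat\lambda(t).$$
Near a regular extremal the maximized flow $\mathcal H_t$ is well defined (Lemma 3.1). Put
$$\Pi_t(x)=\pi\mathcal H_t(d\alpha(x)),\qquad \Pi(t,x)=(t,\Pi_t(x)).$$
The method of [3, 15] consists in choosing $\alpha$ so that $\Pi$ is one-to-one near $[0,T]\times\{\hat x_0\}$. Whenever this is possible, $\hat\lambda$ lies in a field (Lemma 5.1).

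**Theorem 2.2.**

*(a) Let $\hat\lambda$ be regular. If every $Q_c$ is positive definite on $\mathcal N$, then $\Pi$ is one-to-one near $[0,T]\times\{\hat x_0\}$ for a suitable $\alpha$, and $\hat\lambda$ lies in a field. This applies when $Q$ is positive on $\mathcal N$ and the bracket matrix has at most one nonzero entry above the diagonal.*

*(b) Let $B$ be any block diagonal skew-symmetric matrix, with blocks of size at least two and with at least two nonzero entries above the diagonal. There are a problem (1.1) and a normal regular extremal with bracket matrix $B$ whose second variation is positive and which lies in no field.*

**Theorem 2.3.** *There is a nonempty set of smooth systems $(f_0,f_1,f_2)$ on $\mathbb R^4$, open for $C^3$ convergence on compact sets, each of which has a regular extremal with the following properties.*

1. *It has two double and six simple switching times.*
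2. *Its second variation is positive for the problem of minimizing the last coordinate of $\xi(T)$, with $\xi(0)$ and the other coordinates of $\xi(T)$ fixed. So it gives a strict strong local minimum.*
3. *It lies in no field.*

We do not claim that convexity is necessary for an individual extremal to lie in a field.

### 2.4 Conjugate rays and degree

Let $\alpha$ be any smooth function with $d\alpha(\hat x_0)=\hat\lambda(0)$. Define $A$ by
$$A(X_T(x,\varepsilon),\varepsilon)=\alpha(x),$$
and let $R(\varepsilon)$ be the second order term of $A(\hat x_f,\cdot)$. This is the second variation for free initial point, initial cost $\alpha$ and fixed final point. Put
$$\mathcal D=\{\varepsilon:\ |\varepsilon|=1,\ R(\varepsilon)\le0\}.$$
For $1\le j\le r$ and $\kappa\ge0$ consider
$$R^{j,\kappa}(\varepsilon)=R(\varepsilon)+\kappa\sum_{e\in I_j}\varepsilon_e^2\qquad\text{on } V_j=\{\varepsilon:\varepsilon_e=0\text{ if }t_e>\tau_j\}.$$
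As $\kappa$ decreases from $\infty$ to $0$, the switches at $\tau_j$ are gradually released.

A *conjugate ray* at $(j,\kappa)$ is a half-line of nonzero critical points of $R^{j,\kappa}$. Remark 4.1 interprets it as a Jacobi field. It is *non-degenerate* if $\kappa>0$, the function $R^{j,\kappa}$ is smooth near the ray, and its Hessian there has corank one. Its *index* is then the number of negative eigenvalues of that Hessian.

**Theorem 2.4.** *Let $\hat\lambda$ be regular.*

*(a) $R$ is positive if and only if there is no conjugate ray.*

*(b) If all conjugate rays are non-degenerate, they are finitely many. Moreover $\mathcal D$ has the homotopy type of a CW complex with one $i$-cell for each conjugate ray of index $i$.*

*(c) If $0$ is the only critical point of $R$, then $\hat x_0$ is isolated in $\Pi_T^{-1}(\hat x_f)$, and the local degree of $X_T(\cdot,0)^{-1}\circ\Pi_T$ at $\hat x_0$ is $1-\chi(\mathcal D)$.*

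*(d) For every nonempty finite simplicial complex $\mathcal C$ there are a two-input system, a regular extremal with only double switching times and a function $\alpha$ such that (c) applies and $\mathcal D\simeq\mathcal C$. In particular every integer occurs as the degree.*

If $R$ is a non-degenerate quadratic form of index $i$, then $\mathcal D\simeq S^{i-1}$ and the degree is $(-1)^i$. The conjugate rays then come in opposite pairs, and (b) gives the decomposition of the sphere into hemispheres. If $R$ is positive, the degree is one, as in [15], even when no field exists.

## 3 The maximized flow

For all small $\delta>0$, regularity provides a tube around the graph of $\hat\lambda$ with two properties.

- **(T1)** $\hat u_sF_s>0$ at times at distance at least $\delta$ from the switching times of $\hat u_s$.
- **(T2)** For $|t-\tau_j|\le\delta$, $e\in I_j$ and $v\in[0,1]^{I_j}$, the bracket $\{K_j+\sum_a v_a\Phi_a,\Phi_e\}$ is bounded below by a positive constant.

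Let $\lambda^{\ell,\varepsilon}$ solve $\dot\lambda=\vec h_{u^\varepsilon}(\lambda)$ with $\lambda(0)=\ell$, and put
$$\Psi_e(\ell,\varepsilon)=\Phi_e\big(\lambda^{\ell,\varepsilon}(t_e+\varepsilon_e)\big).$$
The maps $\Psi$ and $X_T$ are *piecewise smooth*: on the closure of each chamber they are restrictions of smooth maps, obtained by composing flows.

Delaying the switch $e$ by $h$ changes the state by $-h\Delta_ef_{s(e)}+o(h)$, whatever other switches occur at that time. So the partial derivatives of $X_t$ are continuous across the walls of the chambers. If $t$ is not a switching time of $u^\varepsilon$, then $X_t$ is $C^{1,1}$ near $(\pi\ell,\varepsilon)$, and
$$\langle\lambda^{\ell,\varepsilon}(t),dX_t(\delta x,\delta\varepsilon)\rangle=\langle\ell,\delta x\rangle-\sum_{t_e+\varepsilon_e<t}\Psi_e(\ell,\varepsilon)\,\delta\varepsilon_e .\tag{3.1}$$
For the same reason $\lambda^{\ell,\varepsilon}(t)$ is $C^1$ in $(\ell,\varepsilon)$.

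**Lemma 3.1.** *Let $t_0$ not be a switching time. Every $\ell$ near $\hat\lambda(t_0)$ is the value at $t_0$ of a unique extremal, which is defined on $[0,T]$. Its control is $u^{\varepsilon(\ell)}$, where $\varepsilon(\cdot)$ is Lipschitz and vanishes at $\hat\lambda(t_0)$. For $t_0=0$, $\varepsilon(\ell)$ is the only small solution of $\Psi(\ell,\varepsilon)=0$.*

*Proof.* We take $t_0=0$. The general case is the same argument run in both directions.

By (T1) and (T2), each $\Phi_e$ is strictly increasing near $t_e$ along any extremal in the tube. Hence the control has the form $u^\varepsilon$. Its value just after a time $t$ is determined by $\lambda(t)$, which gives uniqueness in the tube. Conversely, by the same monotonicity, every small solution of $\Psi=0$ defines an extremal.

Extremals are the solutions of an upper semicontinuous differential inclusion with compact convex values. Such solutions exist locally, and their uniform limits are solutions. By uniqueness, those starting near $\hat\lambda(0)$ stay in the tube and depend continuously on $\ell$.

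Order the switches as in a given chamber. The corresponding smooth piece of $\Psi$ has a triangular $\varepsilon$-Jacobian, whose diagonal is positive by (T2). By the implicit function theorem, $\varepsilon(\cdot)$ is a continuous selection of finitely many smooth maps. It is therefore Lipschitz [18]. ∎

We now linearize. Pull back $\vec\Phi_e$ and $d\Phi_e$ from $\hat\lambda(t_e)$ to $\hat\lambda(0)$ by the Hamiltonian flow of $\hat u$, obtaining $Z_e$ and $\zeta_e$. Put $g_e=\pi_*Z_e$.

In coordinates, $\Psi(\hat\lambda(0)+w,\varepsilon)=L(w,\varepsilon)+O(|w|^2+|\varepsilon|^2)$, where for $e\in I_j$
$$L_e=\zeta_e\Big(w-\sum_{t_a<t_e}\varepsilon_aZ_a\Big)+\{K_j,\Phi_e\}(\hat\lambda(\tau_j))\,\varepsilon_e+\sum_ab_{ae}(\varepsilon_e-\varepsilon_a)^+ .\tag{3.2}$$
Indeed, when $e$ occurs, a simultaneous switch $a$ has been acting for the time $(\varepsilon_e-\varepsilon_a)^+$.

Let $\omega_{ae}$ be $1$, $\frac12$ or $0$ according as $t_a<t_e$, $t_a=t_e$ or $t_a>t_e$. Since $\zeta_e(Z_a)=b_{ae}$ for simultaneous switches, (3.2) becomes
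$$L_e=\zeta_e\Big(w-\sum_a\omega_{ae}\varepsilon_aZ_a\Big)+\sigma_e\varepsilon_e+\tfrac12\sum_ab_{ae}|\varepsilon_e-\varepsilon_a| .\tag{3.3}$$

A *Jacobi field* is a solution $(w,\varepsilon)$ of $L=0$. Its *value* at a non-switching time $t$ is the push-forward of $w-\sum_{t_a<t}\varepsilon_aZ_a$ to $\hat\lambda(t)$. Limits of rescaled differences between extremals and $\hat\lambda$ are Jacobi fields.

## 4 The second variation

Given $(x,\varepsilon)$, choose $\ell\in T^*_xM$ so that $\lambda^{\ell,\varepsilon}(T)=-d\beta$. This $\ell$ is a $C^1$ function of $(x,\varepsilon)$, and (3.1) gives
$$d_xJ=d\alpha-\ell,\qquad \partial J/\partial\varepsilon_e=\Psi_e(\ell,\varepsilon).\tag{4.1}$$
So $dJ(\hat x_0,0)=0$. To first order, the only nonlinear term in (4.1) is the last sum of (3.3), which equals $\partial\Omega/\partial\varepsilon_e$. This proves (2.1).

Similarly, if $y=X_T(x,\varepsilon)$, then
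$$\nabla_\varepsilon A(y,\varepsilon)=\Psi(d\alpha(x),\varepsilon),\qquad R(\varepsilon)=Q\Big(\sum_e\varepsilon_eg_e,\ \varepsilon\Big).\tag{4.2}$$

**Remark 4.1.** By (4.2), the critical points of $R$ are the Jacobi fields that start tangent to the graph of $d\alpha$ and end vertical. Those of $R^{j,\kappa}$ are obtained by stopping just after $\tau_j$ and replacing $\sigma_e$ with $\sigma_e+2\kappa$ for $e\in I_j$.

Add to $\alpha$ and $\beta$ large multiples of the squared distances from $N_0$ and $N_f$. By Lemma A.1, if $Q$ is positive on $\mathcal N$, it becomes positive on the whole space. The same holds for each $Q_c$. We make this choice in the proofs of Theorems 2.1 and 2.2(a).

### 4.1 Proof of Theorem 2.1

Prolong the first and last arcs of $\hat\lambda$ slightly, to an interval $[T_-,T_+]$. Transport $\alpha$ and $\beta$ to its endpoints by the flows of these arcs, obtaining $\alpha_-$ and $\beta_+$. Put
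$$\hat J=J(\hat x_0,0),\qquad \rho(t,x)=\operatorname{dist}(x,\hat\xi(t))^4,\qquad \mathcal U=\{u:\|u-\hat u\|_{L^1}\le r_0\}.$$
On controls, $\|u-\hat u\|_{L^1}=\int\sum_s(1-\hat u_su_s)$ is affine. Hence $\mathcal U$ is convex and weak\* compact, and weak\* convergence to $\hat u$ implies $L^1$ convergence.

*Step 1.* We claim that, for $\xi(T_-)$ in a fixed neighborhood of $\hat\xi(T_-)$, all small $r_0$ and $u\in\mathcal U$,
$$\alpha_-(\xi(T_-))+\beta_+(\xi(T_+))-\int_{T_-}^{T_+}\rho(t,\xi)\,dt\ \ge\ \hat J,\tag{4.3}$$
with equality only for the reference pair.

For controls $u^\varepsilon$ this follows from the positivity of $Q$, since the integral is of fourth order. Fix the initial point. The left side attains its minimum on $\mathcal U$, so it suffices to show that every minimizer $u$ has the form $u^\varepsilon$.

Let $\lambda$ be the adjoint covector of $u$, for the Hamiltonian $h_u+\rho$ and the final value $-d\beta_+$. It is uniformly close to $\hat\lambda$. The first order condition says that $u$ maximizes $v\mapsto\int\sum_s v_sF_s(\lambda)$ on $\mathcal U$. The affine constraint defining $\mathcal U$ has a multiplier $\nu\ge0$, so
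$$u_s=\operatorname{sgn}\big(F_s(\lambda)+\nu\hat u_s\big)$$
wherever the argument is nonzero.

By (T1), $u_s=\hat u_s$ away from the switching times of $\hat u_s$. By (T2) and the smallness of $d_x\rho$, the function $\Phi_e(\lambda)+\nu\Delta_e\hat u_{s(e)}$ is strictly increasing near $t_e$. Thus $u=u^\varepsilon$, as claimed.

*Step 2.* Near the graph of $\hat\xi$, and for $r_0$ small, define
$$V(t,y)=\min\Big\{\alpha_-(\xi(T_-))-\int_{T_-}^t\rho:\ u\in\mathcal U,\ \xi(t)=y\Big\}.$$
This is a minimum of uniformly Lipschitz functions, each of them $C^1$ in $y$.

For $y=\hat\xi(t)$, prolong a competitor by the reference. Step 1 then shows that the reference is the only minimizer on $[T_-,t]$. By compactness, the minimizers approach $\hat u$ in $L^1(T_-,t)$ as $(t,y)$ approaches the graph. In particular the $L^1$ constraint is inactive near the graph.

Dynamic programming now gives
$$\partial_tV+H(d_yV)=-\rho$$
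at every point of differentiability. At such a point, $d_yV$ is the differential of the function associated with a minimizing control, so it approaches $\hat\lambda(t)$ near the graph. Hence the full differential $dV$ has a limit at each point of the graph, and $V$ is differentiable there.

Using the prolonged arcs and (4.3), we also get
$$V(0,\cdot)\le\alpha,\qquad V(T,\cdot)\ge\hat J-\beta,\tag{4.4}$$
with equality exactly at $\hat x_0$ and $\hat x_f$.

*Step 3.* On the complement of the graph take a locally finite partition of unity $(\varphi_i)$. Choose the supports in coordinate balls whose diameters tend to zero near the graph. Let $V_i$ be mollifications of $V$ in these coordinates, and put $S=\sum\varphi_iV_i$. Then
$$dS=\sum\varphi_i\,dV_i+\sum(V_i-V)\,d\varphi_i .$$
Since $H$ is continuous and convex on the fibers, the mollification radii can be chosen so small that:

- $\partial_tS+H(d_xS)\le-\rho/2$;
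- $|S-V|$ and the last sum are at most $\rho$;
- (4.4) holds for $S$.

Set $S=V$ on the graph. By Step 2, $S$ is $C^1$ and has properties 1–3.

Along any trajectory near $\hat\xi$ we have $\frac d{dt}S\le-\rho/2$. Therefore
$$\alpha(\xi(0))+\beta(\xi(T))\ge\hat J+\tfrac12\int_0^T\rho(t,\xi)\,dt .$$
For an admissible trajectory the left side is $p_0$ times the cost, which gives the last two assertions. ∎

## 5 The invertibility of the flow

**Lemma 5.1.** *Let $\alpha$ be $C^2$ with $d\alpha(\hat x_0)=\hat\lambda(0)$. If $\Pi$ is one-to-one near $[0,T]\times\{\hat x_0\}$, then $\hat\lambda$ lies in a field.*

*Proof.* The flow is smooth near the times $0$ and $T$, so we may prolong it slightly. By invariance of domain, $\Pi$ is a Lipschitz homeomorphism onto a neighborhood of the graph. On this neighborhood define
$$S(t,\Pi_t(x))=\alpha(x),\qquad \lambda(t,\Pi_t(x))=\mathcal H_t(d\alpha(x)),\qquad \varpi=\lambda-H(\lambda)\,dt .$$
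These are continuous. Since $\Psi=0$ along extremals, (3.1) gives $\Pi^*\varpi=d\alpha$ almost everywhere.

Let $\Theta$ be a smooth $n$-form with small compact support. Lipschitz pull-backs commute with $d$, and $\Pi$ has degree $\pm1$. Hence
$$\int S\,d\Theta=\pm\int\alpha\,d(\Pi^*\Theta)=\mp\int\Pi^*(\varpi\wedge\Theta)=-\int\varpi\wedge\Theta .$$
So $dS=\varpi$ in the sense of distributions. As $\varpi$ is continuous, $S$ is $C^1$ and solves the Hamilton–Jacobi equation. ∎

### 5.1 Proof of Theorem 2.2(a)

Suppose first that $Q$ is positive on $\mathcal N$ and that $\Omega$ has at most one term. For each $v\in\mathcal N$, the number $Q_c(v)=Q_c(-v)$ equals $Q(v)$ or $Q(-v)$. So every $Q_c$ is positive definite on $\mathcal N$.

Now let every $Q_c$ be positive definite on $\mathcal N$, hence, after penalization, everywhere. The function $A(y,\cdot)$ is $C^{1,1}$, and by (4.2) its smooth pieces have positive definite Hessians near $(\hat x_f,0)$. It is therefore strongly convex near $0$, uniformly in $y$.

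Fix a small $\delta$ and take $x$ so close to $\hat x_0$ that $\varepsilon=\varepsilon(d\alpha(x))$ satisfies $|\varepsilon|_\infty<\delta$. Given $t$, put
$$\bar\varepsilon_e=\min\{\varepsilon_e,\,t-t_e\}\ \text{ if } t_e\le t+\delta,\qquad \bar\varepsilon_e=0\ \text{ otherwise}.$$
Then $|\bar\varepsilon|_\infty\le\delta$. The control $u^{\bar\varepsilon}$ equals $u^\varepsilon$ before $t$ and does not depend on $x$ after $t$. Hence $y=X_T(x,\bar\varepsilon)$ is a function of $t$ and $\Pi_t(x)$ alone.

For $t_e\le t+\delta$, formula (4.2) leaves two possibilities.

- The switch $e$ has occurred by time $t$, and $\partial_{\varepsilon_e}A(y,\bar\varepsilon)=0$.
- It has not. Then $\bar\varepsilon_e=t-t_e$ and $\partial_{\varepsilon_e}A(y,\bar\varepsilon)=\Phi_e(\mathcal H_t(d\alpha(x)))<0$.

These are the first order conditions for minimizing $A(y,\cdot)$ on the convex set
$$\{\varepsilon':\ |\varepsilon'|_\infty\le\delta,\quad \varepsilon'_e\le t-t_e\text{ if }t_e\le t+\delta,\quad \varepsilon'_e=0\text{ otherwise}\}.$$
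By strong convexity, $\bar\varepsilon$ is determined by $t$ and $y$. So is $x=X_T(\cdot,\bar\varepsilon)^{-1}(y)$. Thus $\Pi$ is one-to-one, and Lemma 5.1 applies. ∎

## 6 Minimizers that lie in no field

The idea is that a field sends an optimal extremal through every nearby point. We arrange that, at suitable points, the switches of that extremal are forced into an order for which it cannot be optimal.

### 6.1 An obstruction

**Lemma 6.1.** *Suppose the regular extremal $\hat\lambda$ lies in a field $S$, and let $t_0$ not be a switching time. For $y$ near $\hat\xi(t_0)$, the extremal with $\lambda(t_0)=d_xS(t_0,y)$ satisfies $\lambda(t)=d_xS(t,\pi\lambda(t))$ on $[0,T]$, and $S$ is constant along it.*

*Proof.* The function $S$ is nonincreasing along all trajectories in its domain. The velocities that maximize the Hamiltonian at $d_xS(t,x)$ form an upper semicontinuous multifunction with compact convex values. So there is a local trajectory $\xi$ through $(t_0,y)$ with such velocities, and $S$ is constant along it.

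Let $\phi$ be the flow of its control from time $t'$ to time $t''>t'$. The function $S(t',\cdot)-S(t'',\phi(\cdot))$ is nonnegative and vanishes at $\xi(t')$, so its differential vanishes there. Hence $t\mapsto d_xS(t,\xi(t))$ solves the adjoint equation and is an extremal. By Lemma 3.1 it stays close to $\hat\lambda$, so $\xi$ extends to $[0,T]$. ∎

Now let $M=\mathbb R^{n-1}\times\mathbb R$, with points $(\bar x,z)$, and suppose that the last component of $\hat\lambda(t_0)$ is $-1$. Consider the following hypothesis.

**(H1)** The first $n-1$ switches are simple, precede $t_0$, and have independent vectors $g_e$. The last $n-1$ switches are simple, follow $t_0$, and have independent vectors $g_e$.

Let $\lambda$ be an extremal near $\hat\lambda$. Keep its initial point fixed and move its first $n-1$ switches. The states at time $t_0$ fill a smooth hypersurface tangent to $\ker\lambda(t_0)$, which is a graph $z=\psi^-_\lambda(\bar x)$. Keeping the final point fixed and moving the last $n-1$ switches gives a second graph $z=\psi^+_\lambda(\bar x)$.

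Fix a constant $C$ larger than the norms of the Hessians of $\psi^\pm_{\hat\lambda}$ at the reference point. By continuity, $\|D^2\psi^\pm_\lambda\|\le C$ on a fixed small ball, for all $\lambda$ near $\hat\lambda$.

The other two hypotheses concern a nonzero vector $v\in\mathbb R^{n-1}$ and a chamber $c$.

**(H2)** Suppose the value at $t_0$ of a Jacobi field $(w,\varepsilon)$ projects to the vector of $\ker\hat\lambda(t_0)$ lying over $v$, and has covector part $(\delta\bar p,0)$ with $|\delta\bar p|\le3C|v|$. Then $\varepsilon\in c$.

**(H3)** $Q_c$ takes a negative value on $\mathcal K=\{(0,\varepsilon):\sum_e\varepsilon_eg_e=0\}$.

**Proposition 6.2.** *A regular extremal satisfying (H1)–(H3) lies in no field.*

*Proof.* Suppose $S$ is a field, normalized to vanish along $\hat\xi$. Near $\hat\xi(t_0)=(\bar x_0,z_0)$, the set $\{S(t_0,\cdot)\le0\}$ is the epigraph of a $C^1$ function $\psi$.

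Let $\lambda$ be the extremal of Lemma 6.1 through $(\bar x,\psi(\bar x))$. The function $S$ vanishes along it and is nonincreasing along trajectories. Hence $\psi_\lambda^+\le\psi\le\psi_\lambda^-$, with equality at $\bar x$. It follows that
$$|\psi(\bar x')-\psi(\bar x)-d\psi(\bar x)(\bar x'-\bar x)|\le\tfrac12C|\bar x'-\bar x|^2$$
for all $\bar x,\bar x'$ near $\bar x_0$. Apply this to the pairs $(\bar x_0,\bar x)$, $(\bar x_0,\bar x')$ and $(\bar x,\bar x')$, with $|\bar x'-\bar x|=|\bar x-\bar x_0|$. We obtain
$$|d\psi(\bar x)-d\psi(\bar x_0)|\le3C|\bar x-\bar x_0| .\tag{6.1}$$

Take $\bar x=\bar x_0+hv$ with $h\downarrow0$. Rescale the corresponding extremal $\lambda_h$ so that its covector at $t_0$ is $(d\psi(\bar x),-1)$. Let $x_h$ be its initial point and $u^{\varepsilon_h}$ its control.

By (6.1) and Lemma 3.1, the quotients $(\lambda_h(0)-\hat\lambda(0),\varepsilon_h)/h$ converge along a subsequence to a Jacobi field as in (H2). Thus $\varepsilon_h\in c$ for small $h$ in this subsequence. Near $\varepsilon_h$, the map $X_T(x_h,\cdot)$ therefore coincides with its smooth piece $X^c_T(x_h,\cdot)$.

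We have $S(T,X^c_T(x_h,\varepsilon))\le0$ near $\varepsilon_h$, with equality at $\varepsilon_h$. Along a direction $\delta\varepsilon\in\ker D_\varepsilon X^c_T(x_h,\varepsilon_h)$ the endpoint moves only to second order. Since $S$ is $C^1$, this implies
$$\langle\lambda_h(T),D^2_\varepsilon X_T^c(x_h,\varepsilon_h)[\delta\varepsilon,\delta\varepsilon]\rangle\le0 .$$

The rank of $D_\varepsilon X^c_T(x_h,\varepsilon_h)$ is at least $n-1$ by (H1). It is at most $n-1$ because $\lambda_h(T)$ annihilates the image. The same holds at the reference, so the kernels converge to $\mathcal K$.

On $\mathcal K$ we have $Q_c=-\frac12\langle\hat\lambda(T),D^2_\varepsilon X^c_T\rangle$. Hence $Q_c\ge0$ on $\mathcal K$, contrary to (H3). ∎

### 6.2 A class of model systems

Prescribe a sequence of groups of switches $I_1,\dots,I_r$, and write $j(e)$ for the group of $e$. The state is $(\theta,y,z)\in\mathbb R\times\mathbb R^d\times\mathbb R$. The switches of $I_j$ will occur at $\theta=j$, and we regard $\hat u$ as a function of $\theta$.

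To each switch attach a vector $k_e\in\mathbb R^d$ and a linear form $\eta_e$ on $\mathbb R^d$. For simultaneous switches put
$$b_{ae}=\eta_e(k_a)-\eta_a(k_e),$$
and assume $\sum_a|b_{ae}|<2$. Some simple switches with $k_e=0$ and $\eta_e=0$ may be designated *clock switches*. Their role is to make $\theta$ controllable.

Let $\gamma\colon\mathbb R\to[0,1]$ be smooth and even, equal to $1$ near $0$, and supported in $(-\frac14,\frac14)$. Put
$$\gamma_e(\theta)=\frac{\gamma(\theta-j(e))}{\Delta_e},\qquad \Gamma(\theta)=\frac12\int_{-\infty}^\theta\operatorname{sgn}(s)\gamma(s)\,ds .$$
We call $|\theta-j|\le\frac14$ the $j$-th *window*.

Choose smooth functions $\varphi_s(\theta)$ as follows. On the window of a switch $e$ of the component $s$, let
$$\Delta_e\varphi_s=\theta-j(e)-\gamma(\theta-j(e))\,\Gamma(0)\sum_ab_{ae}.$$
Elsewhere require $\hat u_s\varphi_s>0$, with $|\varphi_s|=1$ on the other windows. Let $W(\theta)$ be a smooth family of quadratic forms on $\mathbb R^d$, supported between two consecutive windows, and put $\bar W=\int W\,d\theta$.

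The system is
$$
\begin{gathered}
\dot\theta=1+\sum_{e\text{ clock}}u_{s(e)}\gamma_e(\theta),\qquad \dot y=\sum_eu_{s(e)}\gamma_e(\theta)k_e,\\
\dot z=W(\theta)(y)-\sum_su_s\varphi_s(\theta)-\sum_eu_{s(e)}\gamma_e(\theta)\eta_e(y).
\end{gathered}\tag{6.2}
$$
The reference starts at the origin and ends when $\theta=r+1$. Its covector is $(p_\theta,p,-1)$, where $p(0)=0$ and $p_\theta(0)$ is chosen so that $h_{\hat u}=m-1$.

**Lemma 6.3.** *This is a regular extremal, with brackets $b_{ae}$ and with $\sigma_e=1$. If there are no clock switches and $\beta$ is affine, then*
$$Q(0,\varepsilon)=\tfrac12|\varepsilon|^2+\Omega(\varepsilon)-\sum_{a,e}\omega_{ae}\,\eta_e(k_a)\,\varepsilon_a\varepsilon_e+\bar W\Big({\sum}'\varepsilon_ak_a\Big),\tag{6.3}$$
*where $\sum'$ runs over the switches that precede the support of $W$.*

*Proof.* Outside the windows we have $y=p=0$, so $F_s=\varphi_s$. In the $j$-th window,
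$$y=\Gamma(\theta-j)\sum_{a\in I_j}k_a,\qquad p=-\Gamma(\theta-j)\sum_{a\in I_j}\eta_a .$$
For a switch $e\in I_j$ that is not a clock switch, this gives along the reference
$$\Phi_e=\theta-j+\gamma(\theta-j)\big(\Gamma(\theta-j)-\Gamma(0)\big)\sum_ab_{ae}.$$
This has the sign of $\theta-j$, because $|\Gamma'|\le\frac12$.

Near the switching point, $\Phi_e$ equals $\theta+\langle p,k_e\rangle+\eta_e(y)$ up to a constant. Also $K_j+\frac12\sum_a\Phi_a$ equals $p_\theta$ plus a function of $\theta$. So the brackets are the $b_{ae}$, and $\sigma_e=1$.

For a clock switch, $\Phi_e=\theta-j+\gamma p_\theta$. The identity $h_{\hat u}=m-1$ gives $\Phi_e=(\theta-j)/(1\mp\gamma/2)$ before and after the switch, respectively. Again the sign is correct and $\sigma_e=1$. So Assumptions 1 and 2 hold.

To prove (6.3) we use (4.1) and (3.3). Here $\delta\theta=0$, $\delta y(0)=0$ and $\delta p(T)=0$. At the switch $a$, the pair $(\delta y,\delta p)$ jumps by $\varepsilon_a(-k_a,\eta_a)$. Across the support of $W$, the covector $\delta p$ increases by the differential of $\bar W$ at $\delta y$. The pair is constant elsewhere. Substituting in (3.3) gives the gradient of the right side of (6.3). ∎

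### 6.3 Proof of Theorem 2.2(b)

Let $B$ have size $l$, and let $\Omega_B$ be the function (2.1) built from $B$. Take $m$ equal to the largest block size. Put $d=l$ and
$$\eta_e(y)=y_e,\qquad k_a=\tfrac12(B_{ae})_{e}\in\mathbb R^l ,$$
so that $\eta_e(k_a)-\eta_a(k_e)=B_{ae}$. Write $\eta y=(\eta_e(y))_e$ and $k\varepsilon=\sum\varepsilon_ek_e$.

By Lemma A.2 there is a quadratic form $q$ such that
$$P(y)=q(y)+\Omega_B(-\eta y)$$
is positive and not convex. Since $P$ is $C^1$, one of its quadratic pieces is not positive semidefinite. Choose $v$ in the interior of the cone of that piece, with $-\eta v$ in a chamber $c$. Call the piece $P_c$, and choose $y^*$ with $P_c(y^*)<0$.

For a small $\mu>0$ consider (6.2) with the following sequence of data:

1. a clock switch;
2. $d$ simple switches with vectors $-\mathbf e_1,\dots,-\mathbf e_d$ and zero forms, where $(\mathbf e_i)$ is the standard basis;
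3. the support of $W$, followed by the time $t_0$;
4. one multiple switching time for each block of $B$, with vectors $\mu k_e$ and forms $\eta_e$;
5. $d$ simple switches with vectors $\mathbf e_1,\dots,\mathbf e_d$ and zero forms;
6. a clock switch.

The problem is to minimize $z(T)$, with the initial point, $\theta(T)$ and $y(T)$ fixed. The extremal is normal and regular, and its bracket matrix is $\mu B$. Since $\hat\lambda(T)$ annihilates the image of $D_\varepsilon X_T$ but not $\partial_z$, we have $\mathcal N=\mathcal K$.

*The second variation.* Measure the delays in the variable $\theta$ instead of $t$. This is a linear change of variables that preserves the chambers.

At a clock switch the speed $\dot\theta$ passes from $\frac12$ to $\frac32$. A delay $\vartheta$ adds $\frac43\vartheta$ to the time spent in the window. It adds $\frac23\vartheta^2$ to $z$, apart from a constant multiple of that extra time. With $\theta(T)$ fixed, the two clock delays are opposite,and together they contribute $\frac43\vartheta^2$. The other switches contribute (6.3).

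Let $y\in\mathbb R^d$ and $\varepsilon\in\mathbb R^l$ be the delays in items 2 and 4. The constraint on the final point forces the delays in item 5 to be $y-\mu k\varepsilon$. Choose
$$\bar W(y)=\tfrac12|\eta y|^2-|y|^2+\mu\,q_0(y),$$
with a quadratic form $q_0$ to be fixed. In the coordinates $(\vartheta,y,\varepsilon)$ on $\mathcal K$ we get
$$Q=\tfrac43\vartheta^2+\tfrac12|\varepsilon+\eta y|^2+\mu\big(q_0(y)+q_1(y,\varepsilon)+\Omega_B(\varepsilon)\big)+\tfrac12\mu^2|k\varepsilon|^2,\tag{6.4}$$
where
$$q_1(y,\varepsilon)=-\langle y,k\varepsilon\rangle-\sum_{a,e}\omega_{ae}\eta_e(k_a)\varepsilon_a\varepsilon_e .$$

Take $q_0(y)=q(y)-q_1(y,-\eta y)$. On the subspace $\varepsilon=-\eta y$, the coefficient of $\mu$ in (6.4) is then $P(y)$. By Lemma A.1, $Q$ is positive on $\mathcal K$ for small $\mu$.

On the other hand,
$$Q_c(0,y^*,-\eta y^*)=\mu P_c(y^*)+O(\mu^2)<0 ,$$
so (H3) holds.

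*The other hypotheses.* Here $n-1=d+1$, and (H1) holds by items 1, 2, 5 and 6. The system can be chosen to depend smoothly on $\mu$ up to $\mu=0$. So the constant $C$ of Section 6.1 can be fixed independently of small $\mu$.

Consider a Jacobi field as in (H2) for the vector $(\delta\theta,\delta y)=(0,v)$. Throughout item 4,
$$\delta\theta=0,\qquad \delta y=v+O(\mu|\varepsilon|),\qquad \delta p=O(|v|+|\varepsilon|).$$
There the differential $d\Phi_e$ equals $\delta\theta+\mu\langle\delta p,k_e\rangle+\eta_e(\delta y)$. The equations $L_e=0$ therefore give
$$\varepsilon+\eta v=O\big(\mu(|v|+|\varepsilon|)\big).\tag{6.5}$$
Hence $\varepsilon=-\eta v+O(\mu|v|)$, which lies in $c$ for small $\mu$. This is (H2).

By Proposition 6.2 there is no field. Dividing the cost by $\mu$ rescales the covector and makes the bracket matrix equal to $B$. ∎

In these examples the vectors $g_e$ span a hyperplane. The adjoint covector is thus unique up to a positive factor, and no other choice of it can provide a field.

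### 6.4 Proof of Theorem 2.3

Repeat the construction with $m=d=2$, two double switching times, and
$$(\eta_1,\dots,\eta_4)=(y_1,0,y_2,0),\qquad (k_1,\dots,k_4)=(0,\mathbf e_1,0,\mathbf e_2).$$
Then $B_{12}=B_{34}=-1$ and $\Omega_B(-\eta y)=-\frac14(y_1|y_1|+y_2|y_2|)$. We may take
$$3P(y)=y_1^2+y_1y_2+y_2^2-\tfrac34\big(y_1|y_1|+y_2|y_2|\big).$$
On the first quadrant this equals $\frac14y_1^2+y_1y_2+\frac14y_2^2$, which is positive there but indefinite. On the other three quadrants the pieces are positive definite. The argument of Section 6.3 applies with $v=(1,1)$ and $y^*=(1,-1)$. It gives one system on $\mathbb R^4$ with the required properties.

Fix $\mu$ small and perturb the vector fields. We look for an extremal with the same switching pattern whose value at $t_0$ is $\hat\lambda(t_0)$ displaced by some $\delta y\in\mathbb R^2$. The unknowns are $\delta y$ and the eight switching times. There are ten smooth equations, stating that each $\Phi_e$ vanishes at its switching time.

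For the unperturbed system, the linearized equations at the double switches are
$$\varepsilon_e+\eta_e(\delta y)=O\big(\mu(|\varepsilon|+|\delta y|)\big),\qquad \varepsilon_1=\varepsilon_2,\quad \varepsilon_3=\varepsilon_4 .$$
They have only the trivial solution. The equations at the simple switches then determine their delays one at a time, moving away from $t_0$.

The implicit function theorem gives a nearby solution for every $C^3$-close system. By (T1) and (T2) it is a regular extremal. We use its endpoints as boundary data and rescale its covector so that the transversality condition holds.

The coefficients of $L$ and $Q$, and the Hessians that define $C$, depend continuously on the system. The rank of $(g_e)$ remains $3$, so $\mathcal N=\mathcal K$ also varies continuously. Thus the positivity of $Q$, (H1) and (H3) persist. So does (H2), since (6.5) holds with an arbitrarily small additional relative error. Theorem 2.1 and Proposition 6.2 complete the proof. ∎

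## 7 The degree of the flow: proof of Theorem 2.4

By Euler's identity, the critical rays of a $C^1$ function homogeneous of degree two correspond to the critical points with value $0$ of its restriction to the unit sphere. We also use a standard isotopy fact:

$(*)$ Along a $C^1$-continuous path of functions on a sphere for which $0$ is always a regular value, the homeomorphism type of the sublevel set $\{\le0\}$ is constant.

**Proof of (a).** If $R$ is positive, so is every $R^{j,\kappa}$, and there is no conjugate ray.

Otherwise take the least $j$ such that $R$ is not positive on $V_j$. By Lemma A.1, $R^{j,\kappa}$ is positive for large $\kappa$. So for some $\kappa\ge0$ its minimum on the sphere is zero. A minimum point generates a conjugate ray.

**Proof of (b).** Let $\mathcal D^{j,\kappa}$ be the subset of the unit sphere of $V_j$ where $R^{j,\kappa}\le0$, and put $\mathcal D^{0,0}=\emptyset$. Write $\varepsilon=(\varepsilon',\varepsilon'')\in V_{j-1}\times\mathbb R^{I_j}$. By hypothesis there is no conjugate ray with $\kappa=0$.

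As $\kappa\to\infty$,
$$R^{j,\kappa}(\varepsilon',\kappa^{-1/2}\varepsilon'')\to R(\varepsilon',0)+|\varepsilon''|^2$$
in $C^1$ on the sphere, and the limit has no critical ray. So there are no conjugate rays for large $\kappa$. Using $(*)$ and then shrinking $\varepsilon''$ to zero, we get $\mathcal D^{j,\kappa}\simeq\mathcal D^{j-1,0}$ for large $\kappa$.

Suppose there are conjugate rays at $(j,\kappa_0)$, and let $G$ be the restriction of $R^{j,\kappa_0}$ to the sphere. They give non-degenerate critical points of $G$, with the same indices. At each of them $\varepsilon''\neq0$, since otherwise there would be a conjugate ray at $(j-1,0)$.

Such a critical point continues uniquely in $\kappa$, and its critical value has derivative $|\varepsilon''|^2>0$. Hence conjugate rays are isolated, and by compactness they are finitely many.

For the same reason, if $\delta>0$ is small, $0$ is a regular value of
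$$G\pm\delta\big((1-s)|\varepsilon''|^2+s\big)\qquad\text{for all } s\in[0,1].$$
By $(*)$, $\mathcal D^{j,\kappa_0\pm\delta}$ is homeomorphic to $\{G\le\mp\delta\}$. Again by $(*)$, we may smooth $G$ away from its critical points at level zero.

Crossing a level that contains only non-degenerate critical points attaches one cell for each of them, of dimension equal to its index [10, §3]. Between such values $\kappa_0$ nothing changes, by $(*)$. Induction on $j$ proves (b).

**Proof of (c).** Use coordinates centered at $\hat x_0$. Put
$$Y(x,\varepsilon)=X_T(\cdot,0)^{-1}\big(X_T(x,\varepsilon)\big),\qquad \Xi(x,\varepsilon)=\big(Y(x,\varepsilon),\Psi(d\alpha(x),\varepsilon)\big).$$
We compute the local degree of $\Xi$ in two ways.

The map $(x,\varepsilon)\mapsto(Y,\varepsilon)$ is an orientation preserving local diffeomorphism. By (4.2) it turns $\Xi$ into $(Y,\nabla_\varepsilon A)$. Moreover $\nabla_\varepsilon A(\hat x_f,\varepsilon)=\nabla R(\varepsilon)+O(|\varepsilon|^2)$. So the origin is an isolated zero of $\Xi$, with degree $\deg\nabla R$. In particular $\hat x_0$ is isolated in $\Pi_T^{-1}(\hat x_f)$.

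By Lemma 3.1, the second component of $\Xi$ vanishes only when $\varepsilon=\varepsilon(d\alpha(x))$. We may therefore deform the argument $\varepsilon$ of the first component linearly to $\varepsilon(d\alpha(x))$. We then contract $x$ to $0$ in the second component. No new zero appears, and so
$$\deg\Xi=\deg\big(X_T(\cdot,0)^{-1}\circ\Pi_T\big)\cdot\deg\Psi(\hat\lambda(0),\cdot).$$

We claim that the last factor is one. It suffices to show that $L(0,\varepsilon)+\kappa\varepsilon\ne0$ for $\kappa\ge0$ and $\varepsilon\neq0$. Suppose it vanishes, and take the first $I_j$ on which $\varepsilon$ is not zero. Formula (3.2) for the smallest delay in $I_j$ shows that this delay is zero. For the smallest positive delay $\varepsilon_e$ in $I_j$ it then gives
$$\Big(\kappa+\Big\{K_j+\sum_{a\in I_j,\ \varepsilon_a=0}\Phi_a,\ \Phi_e\Big\}(\hat\lambda(\tau_j))\Big)\varepsilon_e=0 ,$$
which contradicts Assumption 2.

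It remains to show that $\deg\nabla R=1-\chi(\mathcal D)$. By $(*)$, we may assume that $R$ restricts to a smooth Morse function on the sphere. Morse's formula [11] says that the degree of a vector field on the boundary of a ball is $1$ minus the sum of the indices of its tangential part at the zeros where the field points inward. For $\nabla R$, these zeros are the critical points with negative value. Their indices add up to $\chi(\mathcal D)$.

**Proof of (d).** Let $G$, on $\mathbb R^l$, and $K$ be given by Lemma A.3. Use (6.2) with two inputs, $l$ double switching times, $W=0$ and no clock switches. Take
$$d=2l,\qquad k_e=\mathbf e_e,\qquad \eta_{2i-1}(y)=y_{2i},\qquad \eta_{2i}=0 .$$
Then $b_{2i-1,2i}=-1$. With $a_i=\varepsilon_{2i}-\varepsilon_{2i-1}$ and $a_i^-=\max\{-a_i,0\}$, we have
$$\Omega=\tfrac12\sum_i(a_i^-)^2-\tfrac14|a|^2 .$$

The vectors $g_e$ are independent. By (4.2), changing the Hessian of $\alpha$ therefore adds an arbitrary quadratic form to $R$. We can arrange that
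$$R=\frac{G(a)}{2K}+\sum_i(\varepsilon_{2i}+\varepsilon_{2i-1})^2 .$$
This function has no critical ray. Shrinking the variables in the last sum to zero gives $\mathcal D\simeq\mathcal C$. Finally, every integer is the Euler characteristic of a nonempty finite graph. ∎

## Appendix: Piecewise quadratic functions

**Lemma A.1.** *Let $G$ and $D\ge0$ be continuous and positively homogeneous of degree two. If $G$ is positive on $\{D=0\}$, then $G+\kappa D$ is positive for all large $\kappa$.*

*Proof.* The subsets $\{G+\kappa D\le0\}$ of the unit sphere are compact, decrease with $\kappa$, and have empty intersection. ∎

**Lemma A.2.** *Let $P_0=\sum_ib_i\,l_i|l_i|$ have at least two terms, where $b_i\neq0$ and the linear forms $l_i$ are pairwise independent. There is a quadratic form $q$ such that $q+P_0$ is positive and not convex.*

*Proof.* Restrict to a plane on which the $l_i$ remain pairwise independent. By Lemma A.1, a solution on this plane extends to the whole space. It also suffices to make $q+P_0$ nonnegative and not convex, since we can then add a small multiple of $|y|^2$.

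As $P_0$ is odd, $q+P_0\ge0$ means $q\ge|P_0|$. Among such forms choose one of minimal trace, and put $P=q+P_0$. If $P$ is not convex we are done, so suppose it is convex. Its zero set $Z$ is a convex cone, and $Z\ne\{0\}$ by minimality.

The cone $Z$ contains no line. Otherwise $P$ would be invariant under translations along that line, whereas its Hessian jumps across two different lines.

Let a boundary ray of $Z$ lie in $\{l=0\}$, with $l$ linear. Just outside $Z$ near this ray, $P$ agrees with a quadratic form that vanishes on the ray together with its gradient. That form is a positive multiple of $l^2$.

If $Z$ were a single ray, we would get $P\ge\delta l^2$ for some $\delta>0$, contrary to minimality. Hence $Z=\{l\ge0,\ l'\ge0\}$ for independent linear forms $l,l'$, and
$$P\ge\nu\big((l^-)^2+(l'^-)^2\big)\qquad\text{for some }\nu>0 .$$
Since $ll'\ge-l^-|l'|-l'^-|l|$, the function
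$$P+\delta\,ll'+\frac{\delta^2}{4\nu}\,(l^2+l'^2)$$
is nonnegative for every $\delta>0$. For small $\delta$ it agrees on $Z$ with an indefinite form, so it is not convex. ∎

**Lemma A.3.** *For every nonempty finite simplicial complex $\mathcal C$ there are $K>0$ and a function*
$$G(a)=\text{a quadratic form}+K\sum_i(a_i^-)^2$$
*on some $\mathbb R^l$, with no critical ray, such that $\{|a|=1,\ G\le0\}\simeq\mathcal C$.*

*Proof.* We use the following consequence of the triangulation theorem for functions [4]. If $h\ge0$ is a continuous semialgebraic function on a compact semialgebraic set, then $\{h\le\delta\}$ deformation retracts onto $\{h=0\}$ for all small $\delta>0$.

After barycentric subdivision, a set of vertices of $\mathcal C$ spans a simplex exactly when its elements are pairwise adjacent. Number the vertices $1,\dots,l$, and let $E(a)=\sum a_ia_j$, the sum running over the non-adjacent pairs $i<j$. Then $\mathcal C$ is homeomorphic to $\{|a|=1,\ a\ge0,\ E=0\}$. So for small $\delta>0$,
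$$\mathcal C\simeq Y_0:=\{|a|=1,\ a\ge0,\ E\le\delta\}.$$

For each integer $K$, the $C^1$ semialgebraic function $E+K\sum(a_i^-)^2$ has finitely many critical values on the sphere. Choose $\delta$ different from all of them. Then
$$G_K=E-\delta|a|^2+K\sum_i(a_i^-)^2$$
has no critical ray when $K$ is an integer.

The compact sets $Y_s=\{|a|=1,\ G_{1/s}\le0\}$ increase with $s>0$ and have intersection $Y_0$. Consider the compact semialgebraic set $\{(a,s):0\le s\le s_0,\ a\in Y_s\}$. By monotonicity it deformation retracts onto its fiber $Y_{s_0}$. For small $s_0$ it also deformation retracts onto $Y_0$, by the fact quoted above with $h=s$. Hence $G=G_K$ has the required properties for every large integer $K$. ∎
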